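# When cross validation in LASSO finds Youden's point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which variables LASSO selects when its penalty is tuned by the leave-one-out error of the least-squares refit. Obuchi and Kabashima observed that this rule lands almost on the point of the receiver operating characteristic curve that maximizes Youden's index, although the rule never sees the true support. We determine when this happens for Gaussian designs in the proportional limit. First, we prove a closed formula for the leave-one-out error of the refit. Second, we show that for weak noise, throughout the Donoho–Tanner recovery region, its minimizer attains the smallest false positive ratio compatible with a true positive ratio tending to one. Finally, for Bernoulli–Gaussian signals, we show that this point is Youden's point if and only if the measurement ratio reaches an explicit threshold, which strictly exceeds the Donoho–Tanner threshold. Above it, the penalties preferred by ordinary cross validation, by cross validation of the refit, and by Youden's index scale with the noise level $\sigma$ as $\sigma$, $\sigma^{4/5}$ and $\sigma^{2/3}$.

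## 1 Introduction

A model fitted to data is usually expected to do two things: predict new observations and name the factors behind them. Only the first can be scored directly, by holding observations back. It is therefore useful to know when a score for prediction also makes a good choice of factors.

The least absolute shrinkage and selection operator (LASSO) [1] is a natural place to ask. Tuned by cross validation (CV), it tends to keep many irrelevant variables. A common remedy is to refit the selected variables by least squares and to cross-validate the refit. Experiments, and theory for very sparse signals, support this practice [2, 3, 4].

Obuchi and Kabashima [5] compared the two leave-one-out errors (LOOEs) when the numbers of observations, variables and true variables are proportional. They used the replica method and placed the two minimizers on the receiver operating characteristic (ROC) curve. In both of their examples the minimizer for the refit nearly coincided with the maximizer of Youden's index [6]. They gave no reason for this. We ask whether the coincidence is a law, and where it holds.

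Much is known about LASSO itself in this regime. Its limiting distribution was obtained in [7, 8], its sensitivity to weak noise in [9], and the shape of its risk curve in [10]. The best possible trade-off between true and false positives was found in [11], and two-stage thresholding rules were compared in [12]. Its LOOE has also been studied rigorously; see [13]. To our knowledge, none of this work locates the refit's minimizer on the ROC curve.

Our answer has three parts. As the noise vanishes, CV of the refit moves to the corner at which the ROC curve leaves the line of full power (Theorem 4). Youden's point moves to the same corner only in part of the recovery region, and we find the boundary of that part exactly (Theorem 5). Inside it, the two rules approach the corner on different scales (Theorem 6). The main tool is a closed formula for the refit's LOOE (Theorem 1).

Section 2 states the problem. Section 3 gives the large-size limit of the LOOEs, and Section 4 treats weak noise. Section 5 compares the results with the values reported in [5], and Section 6 concludes. The proof of Theorem 1 is in the Appendix.

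## 2 Problem setting

### 2.1 The model and the two estimators

We observe $y=A\hat x+\xi\in\mathbb R^M$. The entries of $A\in\mathbb R^{M\times N}$ are $\mathcal N(0,1/N)$, those of $\xi$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and those of $\hat x$ are copies of a variable $X$. All are independent. We assume
$$\mathbb EX^4<\infty,\qquad \mathbb P(X\neq0)=\hat\rho\in(0,1),\qquad M/N\to\alpha\in(0,1).$$
The signal is *Bernoulli–Gaussian* if $X\sim\mathcal N(0,\sigma_x^2)$ conditionally on $X\ne0$.

The LASSO estimate and its residual are
$$x^{(1)}=\arg\min_x\Big\{\tfrac12\|y-Ax\|^2+\lambda\|x\|_1\Big\},\qquad r=y-Ax^{(1)} .$$
Almost surely $x^{(1)}$ is unique and the columns in its support $S$ are linearly independent [14]. The refit $x^{(2)}$ is the least-squares estimate supported on $S$.

### 2.2 Leave-one-out errors

Let $x^{(j)\backslash\mu}$ be the estimate computed without observation $\mu$, with the support selected anew. For $j=1,2$, put
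$$e^{(j)}_\mu=y_\mu-(Ax^{(j)\backslash\mu})_\mu,\qquad \epsilon^{(j)}_{\rm LOO}(\lambda)=\frac1{2M}\sum_{\mu=1}^M\big(e^{(j)}_\mu\big)^2 .$$

### 2.3 The ROC curve and Youden's index

Let TP and FP be the fractions of the nonzero and of the zero components of $\hat x$ that lie in $S$. The ROC curve is traced by $(\mathrm{FP},\mathrm{TP})$ as $\lambda$ varies. Youden's index is $J=\mathrm{TP}-\mathrm{FP}$, and its maximizer $\lambda_{\rm YI}$ defines *Youden's point*. The criterion used in [5] is $J^2/2$. It has the same maximizer in the large-size limit, where $J>0$.

## 3 The leave-one-out errors in the large-size limit

### 3.1 Revisiting state evolution

Let $Z$ be a standard normal variable independent of $X$, with density $\phi$ and upper tail $\bar\Phi$. Write $\eta(z;\theta)=\operatorname{sgn}(z)(|z|-\theta)_+$ and
$$q(u)=\mathbb P(|u+Z|\le\theta),\qquad F(u,\theta)=\mathbb E\big(\eta(u+Z;\theta)-u\big)^2 .$$
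Gaussian integration by parts gives the standard identities
$$F=1+\mathbb E\min\{(u+Z)^2,\theta^2\}-2q(u),\qquad \partial_uF=2uq(u),\qquad F(\pm\infty,\theta)=1+\theta^2. \tag{1}$$
With $U=X/\tau$, the state evolution equations are
$$\alpha=\frac{\sigma^2}{\tau^2}+\mathbb EF(U,\theta),\qquad \lambda=\theta\tau b,\qquad\text{where } b=\alpha-\rho,\quad \rho=1-\mathbb Eq(U). \tag{2}$$
We use the following published result, rescaled to our normalization.

**Fact** ([7]; [8, Sec. 3 and Theorem F.1]). *For each $\lambda>0$, (2) has a unique solution with $\tau,\theta>0$. Put $z=x^{(1)}+A^{\rm T}r/b$. The empirical law of the pairs $(\hat x_i,z_i)$ converges in probability, in the Wasserstein-2 distance, to the law of $(X,X+\tau Z)$. Moreover $\|r\|^2/N\to\tau^2b^2$ in probability.*

The optimality conditions say that $x^{(1)}_i=\eta(z_i;\theta\tau)$. The limit law has no mass on $|z|=\theta\tau$, and the fraction of indices with $0<|\hat x_i|<\delta$ is small when $\delta$ is. Hence $|S|/N\to\rho$, and FP and TP converge to
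$$\mathrm{FP}=2\bar\Phi(\theta),\qquad \mathrm{TP}=1-\mathbb E[q(U)\mid X\neq0].$$
From now on FP, TP and $J$ denote these limits.

We also need
$$p=\mathbb E[\phi(\theta-U)+\phi(\theta+U)],\qquad m=\mathbb E\big[U\{\phi(\theta-U)-\phi(\theta+U)\}\big],\qquad \kappa=p-\theta\rho,$$
$$w=\frac{\sigma^2}{\tau^2}+\mathbb E[U^2q(U)],\qquad T=\rho+\frac{\kappa^2}{w},\qquad \gamma=\frac{b}{b+\theta^2T}.$$
Thus $w\tau^2$ is the noise variance plus the energy of the missed signal components. With $s=\operatorname{sgn}\eta(U+Z;\theta)$, we have $\mathbb E[sZ]=p$ and $\mathbb E[Z^2;s\ne0]=\rho+\theta p-m$. Therefore
$$\kappa=\mathbb E[s(Z-\theta s)],\qquad \alpha-w=\mathbb E[(Z-\theta s)^2;s\neq0],\qquad w=b+\theta\kappa+m. \tag{3}$$

### 3.2 A closed formula for the second error

**Theorem 1.** *For each fixed $\lambda>0$, $2\epsilon^{(j)}_{\rm LOO}(\lambda)\to R_j(\lambda)$ in probability, where*
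$$R_1=\alpha\tau^2,\qquad R_2=R_1\Big[\Big(1+\frac{\gamma\theta\kappa}{w}\Big)^2+\gamma(1-\gamma)\Big]. \tag{4}$$
*Both limits are at least $w\tau^2$.*

The first limit is known. The second was predicted in [5] through ten further coupled replica equations.

On any finite grid of penalties, with probability tending to one, CV therefore chooses a minimizer of $R_j$ over that grid. We study the curves $R_j$. This amounts to letting $N\to\infty$ first, then refining the grid, and letting $\sigma\to0$ last.

### 3.3 Two consequences

**Corollary 2.** *We have*
$$R_2=\Big(\sqrt{R_1}-\lambda\frac{d\sqrt{R_1}}{d\lambda}\Big)^2+\gamma(1-\gamma)R_1 . \tag{5}$$
*At every stationary point $\lambda>0$ of $R_1$, $R_1<R_2\le\frac54R_1$. Both curves extend smoothly to $\lambda=0$, where $R_2(0)=R_1(0)$ and $R_2'(0)>0$.*

*Proof.* The right side of the first equation in (2) has derivative $-2w$ in $\log\tau$ and $-2\kappa$ in $\theta$. This equation therefore defines a smooth function $\tau(\theta)$ wherever $F(0,\theta)<\alpha$. Using (3),
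$$\frac{d\log\tau}{d\theta}=-\frac\kappa w,\qquad \frac{d\rho}{d\theta}=-p+\frac{m\kappa}w,\qquad \frac{d\lambda}{d\theta}=\tau(b+\theta^2T).$$
So $\theta$ increases with $\lambda$, $\gamma=d\log\theta/d\log\lambda$, and $d\log\tau/d\log\lambda=-\gamma\theta\kappa/w$. This gives (5). The bound $5/4$ follows because $0<\gamma<1$.

Since $2\bar\Phi(\theta)\le\rho<\alpha$, the parameter $\theta$ decreases to some $\theta_0>0$ as $\lambda\downarrow0$. There $F(0,\theta_0)<2\bar\Phi(\theta_0)\le\alpha$, $b=0$ and $d\lambda/d\theta>0$. Hence $\tau$ and $\gamma$ are smooth in $\lambda$ near zero, with $\gamma(0)=0$ and $\gamma'(0)>0$. The first term of (5) has derivative zero at $\lambda=0$, so $R_2'(0)=\gamma'(0)R_1(0)>0$. ∎

The interpolating end of the path is thus always a local minimum of the second error, in addition to any interior minimum such as those plotted in [5]. A derivative in $\lambda$ also appears in the formula of [15] for the degrees of freedom of the refit under a fixed design.

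## 4 The weak-noise limit

### 4.1 Outline of the analysis

When $\tau\to0$, the quantities $\rho$, $p$, $\kappa$ and $b$ reduce to
$$\rho_0=\hat\rho+2(1-\hat\rho)\bar\Phi(\theta),\qquad p_0=2(1-\hat\rho)\phi(\theta),\qquad \kappa_0=p_0-\theta\rho_0,\qquad b_0=\alpha-\rho_0 .$$
Put
$$\Psi(\theta)=\hat\rho(1+\theta^2)+(1-\hat\rho)F(0,\theta)=\rho_0-\theta\kappa_0,\qquad w_0=\alpha-\Psi=b_0+\theta\kappa_0 .$$
Then $\Psi'=-2\kappa_0$ and $\Psi''=2\rho_0>0$. The minimum of $\Psi$, attained at a point $\theta_*>0$, is the Donoho–Tanner threshold $\alpha_c=\rho_0(\theta_*)$ [9].

Throughout this section $\alpha_c<\alpha<1$. Let $\theta_+>\theta_*$ be the larger root of $\Psi=\alpha$, and put $b_+=b_0(\theta_+)$. Since $b_0$ is increasing and $w_0(\theta_+)=0$,
$$b_+>b_0(\theta_*)=\alpha-\alpha_c=\max w_0,\qquad \Psi'(\theta_+)=2b_+/\theta_+ . \tag{6}$$
We call $(\mathrm{FP},\mathrm{TP})=(2\bar\Phi(\theta_+),1)$ the *corner*. Its Youden index is $J_+=1-2\bar\Phi(\theta_+)$. The corner is the full-power end of the trade-off boundary of [11], and it is the proportional analogue of the extended support of [16].

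**Lemma 3.** *Let $\sigma\to0$, and let $\lambda=\lambda(\sigma)$ be such that $\mathrm{TP}\to1$. Then $\tau\to0$ and $\theta$ stays in a compact subset of $(0,\infty)$. Along a subsequence with $\theta\to\bar\theta$,*
$$(b,\ p,\ m,\ w,\ \sigma^2/\tau^2)\to(b_0,\ p_0,\ 0,\ w_0,\ w_0)(\bar\theta).$$
*Moreover $\bar\theta\le\theta_+$, and $w_0(\bar\theta)>0$ unless $\bar\theta=\theta_+$.*

*Proof.* The inequality $2\bar\Phi(\theta)<\alpha$ bounds $\theta$ below. By (3) and the triangle inequality, $\sqrt\alpha\ge\theta\sqrt\rho-1$. Since $\rho\ge\hat\rho\,\mathrm{TP}$, this bounds $\theta$ above.

If $\tau$ stayed away from zero along a subsequence, so would $1-\mathrm{TP}$. Hence $\tau\to0$ and $|U|\to\infty$ on $\{X\ne0\}$. The limits follow by bounded convergence and (3).

In particular $w_0(\bar\theta)\ge0$ and $b_0(\bar\theta)\ge0$. The first inequality gives $\bar\theta\le\theta_+$. If $w_0(\bar\theta)=0$, the second gives $\kappa_0(\bar\theta)\le0$, so $\bar\theta$ is the larger root. ∎

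The lemma shows that $\liminf\mathrm{FP}\ge2\bar\Phi(\theta_+)$ for every tuning rule with $\mathrm{TP}\to1$.

### 4.2 The points chosen by the two errors

**Theorem 4.** *Let $X$ be as in Section 2.1, and let $\sigma\to0$. Suppose that $\lambda(\sigma)$ satisfies $R_j\le(1+o(1))\inf_\lambda R_j$.*

1. *If $j=1$, then $(\mathrm{FP},\mathrm{TP})\to(2\bar\Phi(\theta_*),1)$, $\rho\to\alpha_c$, and $R_1/\sigma^2\to\alpha/(\alpha-\alpha_c)$.*
2. *If $j=2$, then $(\mathrm{FP},\mathrm{TP})$ tends to the corner, and $R_2/\sigma^2\to\alpha/b_+$.*

*Both infima are attained when $\sigma$ is small.*

Part 1 is essentially the noise-sensitivity calculation of [9], included for comparison. Part 2 says that CV of the refit attains the lower bound on false positives given by Lemma 3.

*Proof.* Write $R_2=\alpha w\tau^2H$, $P=\theta p$ and $V=w(b+\theta^2T)$. Substituting $\theta^2\rho=P-\theta\kappa$ and $\theta\kappa=w-b-m$ in (4) gives
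$$H=\frac{w\,(b+P-\theta\kappa m/w)^2+b\,(V-wb)}{V^2},\qquad V=wP+(b+m)^2-wm . \tag{7}$$
At $m=0$ this becomes
$$H_0(b,w,P)=\frac{b^3+wP(P+3b)}{(b^2+wP)^2}.$$
For $b\ge0$ and $w,P>0$, multiplying the numerator by $\max\{b,w\}$ gives at least $b^4+w^2P^2+3b^2wP$. Hence
$$H_0\ge1/\max\{b,w\}. \tag{8}$$

*Upper bounds.* Fix $\theta\in[\theta_*,\theta_+)$. The first equation in (2) has a root $\tau$, and $b\ge b_0(\theta)>0$, so this $\theta$ corresponds to a positive $\lambda$. By (1), $\sigma^2/\tau^2\ge w_0(\theta)>0$. Thus $\tau\to0$, and Lemma 3 gives
$$R_1/\sigma^2\to\alpha/w_0(\theta),\qquad R_2/\sigma^2\to\alpha H_0(b_0,w_0,\theta p_0).$$
Take $\theta=\theta_*$ in the first limit and let $\theta\uparrow\theta_+$ in the second. We obtain
$$\inf R_1\le(1+o(1))\frac{\alpha\sigma^2}{\alpha-\alpha_c},\qquad \inf R_2\le(1+o(1))\frac{\alpha\sigma^2}{b_+}. \tag{9}$$

*Lower bounds.* Along $\lambda(\sigma)$ we have $\mathbb E[X^2q(U)]\le w\tau^2\le R_j\to0$. Hence $\mathrm{TP}\to1$, and Lemma 3 applies. Let $\bar\theta$ be a limit point of $\theta$.

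For $j=1$, $R_1/\sigma^2\to\alpha/w_0(\bar\theta)$ along the subsequence. Then (9) forces $\bar\theta=\theta_*$.

For $j=2$, suppose that $\bar\theta<\theta_+$, so that $w_0(\bar\theta)>0$. By (7), (8) and (6),
$$\lim\frac{R_2}{\sigma^2}\ge\frac{\alpha}{\max\{b_0(\bar\theta),w_0(\bar\theta)\}}>\frac\alpha{b_+}.$$
This contradicts (9), so $\theta\to\theta_+$. Then $w\to0$, $V\to b_+^2$, and
$$H\ge b(V-wb)/V^2\to1/b_+ . \tag{10}$$
Since $w\tau^2\ge\sigma^2$, this gives the limit of $R_2/\sigma^2$.

The argument also shows that, for small $\sigma$, each infimum may be restricted to a compact interval of $\theta$ on which $b>0$. It is therefore attained. ∎

The limit $\alpha\sigma^2/b_+$ is the risk of least squares on a correct model of size $\rho_0(\theta_+)N$ chosen independently of the noise. So the refit prefers a penalty that is large compared with the noise but small enough to retain the signal.

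Part 1 also shows that the constant $5/4$ in Corollary 2 is sharp. At the minimizer of $R_1$, $\gamma\to(\alpha-\alpha_c)/(\alpha-\alpha_c+\theta_*^2\alpha_c)$. This equals $1/2$ at $\alpha=\alpha_c(1+\theta_*^2)$, which is about $0.76$ when $\hat\rho=0.1$.

### 4.3 When the corner is Youden's point

For the rest of this section the signal is Bernoulli–Gaussian. Define
$$\Gamma(\theta)=\tfrac12\Psi'(\theta)-2\hat\rho\,\phi(\theta)\big(1+\theta^2/3\big).$$
We have $\Gamma'=\rho_0+\frac23\hat\rho\,\phi(\theta)(\theta+\theta^3)\ge\hat\rho$ and $\Gamma(\theta_*)<0$. So $\Gamma$ has a unique zero $\theta_Y>\theta_*$. Put
$$\alpha_Y=\Psi(\theta_Y)>\alpha_c .$$
This threshold depends only on $\hat\rho$, and $\alpha\ge\alpha_Y$ is equivalent to $\Gamma(\theta_+)\ge0$.

**Theorem 5.** *Let $\sigma\to0$.*

1. *If $\alpha\ge\alpha_Y$, Youden's point tends to the corner. The loss in Youden's index from minimizing $R_2$ tends to zero.*
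2. *If $\alpha_c<\alpha<\alpha_Y$, then $\liminf_{\sigma\to0}\sup_\lambda J>J_+$. The loss from minimizing $R_2$ stays bounded away from zero.*

*In both cases the loss from minimizing $R_1$ exceeds the loss from minimizing $R_2$ by $2\bar\Phi(\theta_*)-2\bar\Phi(\theta_+)+o(1)$.*

*Proof.* The last statement follows from Theorem 4. For the others we first expand around the corner and then give a global argument.

*Local expansion.* Put $\ell=\sigma^2/\tau^2$ and $f_0=(2\pi\sigma_x^2)^{-1/2}$, and define
$$c=2\hat\rho f_0\theta_+\Big(1+\frac{\theta_+^2}3\Big),\qquad L=\frac{\theta_+\phi(\theta_+)}{b_+},\qquad \Lambda=2\theta_+f_0-2cL=\frac{2f_0\theta_+^2}{b_+}\,\Gamma(\theta_+).$$
Let $(\ell,\tau,\theta)\to(0,0,\theta_+)$. Given $X\ne0$, the density of $U$ is at most $\tau f_0$ and is pointwise asymptotic to it. Also
$$\int q\,du=2\theta,\qquad \int u^2q\,du=2\theta(1+\theta^2/3),\qquad \int(1+\theta^2-F)\,du=2\int u^2q\,du,$$
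where the last identity follows from (1). Dominated convergence gives
$$1-\mathrm{TP}\sim2\theta_+f_0\tau,\qquad w-\ell\sim c\tau,\qquad \Psi(\theta)-\mathbb EF\sim2c\tau,\qquad |m|+|b-b_0|=O(\tau). \tag{11}$$
By (2) and (6),
$$\theta_+-\theta=\frac{\theta_+}{2b_+}(\ell-2c\tau)+o(\ell+\tau), \tag{12}$$
and therefore
$$J=J_+-L\ell-\Lambda\tau+o(\ell+\tau). \tag{13}$$
Every sufficiently small pair $(\ell,\tau)$ occurs with $\theta$ near $\theta_+$. Indeed, $\ell+\mathbb EF-\alpha$ tends to $\Psi-\alpha$, which changes sign at $\theta_+$, and $b\ge b_0>0$ near that point.

If $\alpha<\alpha_Y$, then $\Lambda<0$. Fixing a small $\tau$ and letting $\sigma\to0$ in (13) proves part 2.

*Global argument.* Let $\alpha\ge\alpha_Y$. Put
$$\Pi(\theta)=1-2\bar\Phi(\theta),\qquad \theta_A=\frac{\theta}{\sqrt{1+\sigma_x^2/\tau^2}},\qquad h(\theta_A)=\mathbb E\min\{Z^2/\theta_A^2,1\},\qquad h(0)=1 .$$
Then $J=\Pi(\theta)-\Pi(\theta_A)$. By (1) and (2), every point of the ROC curve satisfies
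$$\Xi(\theta,\theta_A):=(1-\hat\rho)F(0,\theta)+\hat\rho\big[1-2\Pi(\theta_A)+\theta^2h(\theta_A)\big]\le\alpha . \tag{14}$$
We claim that $(\theta_+,0)$ is the only pair in $[0,\infty)^2$ that satisfies both (14) and $\Pi(\theta)-\Pi(\theta_A)\ge J_+$.

Given such a pair, define $\theta_1\ge\theta_+$ by $\Pi(\theta_1)=\Pi(\theta)-\Pi(\theta_A)$. Join $(\theta_1,0)$ to the pair by the path
$$\Pi(\theta(t))=\Pi(\theta_1)+t,\qquad \Pi(\theta_A(t))=t .$$
Write $\phi=\phi(\theta)$, $h_1=-dh/dt$ and $h_2=dh_1/dt$. Direct differentiation gives
$$h_1=2\int_0^1v^2e^{\theta_A^2(1-v^2)/2}\,dv,$$
$$\frac{d\Xi}{dt}=-2(1-\hat\rho)\Big(1-\frac{\theta\bar\Phi(\theta)}{\phi}\Big)+\hat\rho\Big(\frac{\theta h}{\phi}-\theta^2h_1-2\Big). \tag{15}$$
At $t=0$ this equals $\Gamma(\theta_1)/\phi(\theta_1)\ge0$. We show that it is strictly increasing.

The first term of (15) increases, because $\theta\bar\Phi(\theta)/\phi=\int_0^\infty e^{-v-v^2/(2\theta^2)}dv$. The last bracket has derivative
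$$\frac{(1+\theta^2)h}{2\phi^2}-\frac{2\theta h_1}{\phi}-\theta^2h_2\ \ge\ \frac{\theta}{\phi^2}\big(h-2\phi h_1-\theta\phi^2h_2\big). \tag{16}$$

Since $\Psi'/2<\hat\rho\theta$ and $2\phi(0.68)(1+0.68^2/3)>0.73$, we have $\Gamma(0.68)<0$. Thus $\theta>0.68$ on the path. As $\Pi(0.68)>1/2$, it follows that $t<1/2$ and $\theta_A<0.68$. The integral for $h_1$ gives $dh_1/d\theta_A\le\frac4{15}\theta_Ae^{\theta_A^2/2}$. Hence
$$h_1\le\tfrac23+\tfrac4{15}\big(e^{\theta_A^2/2}-1\big)<\tfrac34,\qquad h_2\le\tfrac4{15}\sqrt{\tfrac\pi2}\,\theta_Ae^{\theta_A^2}<\tfrac25,\qquad h\ge1-\tfrac34t>\tfrac58 .$$
Also $\phi<1/3$ and $\theta\phi<1/4$. The bracket on the right of (16) is therefore larger than $\frac58-\frac12-\frac1{30}>0$.

So $\Xi$ increases strictly along the path, starting from $\Psi(\theta_1)\ge\alpha$. By (14), we must have $\theta_A=0$ and $\theta_1=\theta_+$. This proves the claim.

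Theorem 4 gives $\sup_\lambda J\ge J_+-o(1)$. Take any $\lambda(\sigma)$ with $J\ge J_+-o(1)$. Then $\theta_A$ is bounded, and (14) bounds $\theta$. By the claim, the only limit point of $(\theta,\theta_A)$ is $(\theta_+,0)$. This proves part 1. As in Theorem 4, it also shows that $\lambda_{\rm YI}$ exists for small $\sigma$. ∎

### 4.4 Three scales of the penalty

Put $P_+=\theta_+p_0(\theta_+)$ and $K=P_+(2P_++3b_+)/(2b_+^3)$. Let $\lambda_j$ be a minimizer of $R_j$.

**Theorem 6.** *As $\sigma\to0$,*
$$\lambda_1\sim\theta_*\sqrt{\alpha-\alpha_c}\;\sigma,\qquad \lambda_2\sim\theta_+b_+\Big(\frac{2K}{3c}\Big)^{1/5}\sigma^{4/5}.$$
*If $\alpha>\alpha_Y$, then also*
$$\lambda_{\rm YI}\sim\theta_+b_+\Big(\frac{2L}{\Lambda}\Big)^{1/3}\sigma^{2/3},\qquad J(\lambda_{\rm YI})-J(\lambda_2)\sim L\Big(\frac{3c}{2K}\Big)^{2/5}\sigma^{2/5}.$$

*Proof.* At $\lambda_1$, both $b$ and $\sigma^2/\tau^2$ tend to $\alpha-\alpha_c$. The first formula follows from $\lambda=\theta\tau b$.

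At $\lambda_2$ we have $(\ell,\tau,\theta)\to(0,0,\theta_+)$. Equations (9) and (10) give $w\tau^2\sim\sigma^2$, which by (11) means $\tau=o(\ell)$. Whenever $\tau=o(\ell)$ near the corner, we have $w\sim\ell$ and $m=o(\ell)$. Then (7) and (12) give
$$H=H_0(b,w,P)+o(\ell)=\frac1b+\frac{P_+(P_++b_+)}{b_+^4}\,\ell+o(\ell),\qquad b=b_+-\frac{P_+}{2b_+}\,\ell+o(\ell).$$
Thus $b_+H=1+K\ell+o(\ell)$, and by (11),
$$R_2=\frac{\alpha\sigma^2}{b_+}\Big[1+(1+o(1))\Big(\frac{c\,\tau^3}{\sigma^2}+\frac{K\sigma^2}{\tau^2}\Big)\Big].$$
The sum in parentheses is minimized at $\tau_2=(2K\sigma^4/3c)^{1/5}$. This value occurs on the path and satisfies $\tau=o(\ell)$. The sum exceeds its minimum by a fixed factor when $\tau/\tau_2$ stays away from one. Hence $\tau\sim\tau_2$ at $\lambda_2$.

If $\alpha>\alpha_Y$, then $\Lambda>0$, and Theorem 5 places $\lambda_{\rm YI}$ in the range of (13). The same argument applied to $L\sigma^2/\tau^2+\Lambda\tau$ gives $\tau\sim(2L\sigma^2/\Lambda)^{1/3}$. Finally, (13) gives $J_+-J(\lambda_{\rm YI})=O(\sigma^{2/3})$ and $J_+-J(\lambda_2)\sim L\sigma^2/\tau_2^2$. ∎

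The two exponents have a simple origin. Both rules gain a term of order $\sigma^2/\tau^2$ by moving the penalty above the noise. Youden's index pays for the *number* of missed components, which is of order $\tau$. The refit pays for their *energy* relative to the noise, which is of order $\tau^3/\sigma^2$.

## 5 Comparison with values at finite noise

We have run no new simulations. The numbers below are evaluations of the formulas above, set against the values in Fig. 2 of [5], where $\sigma_x^2=1$ and $\sigma^2=10^{-3}$.

| $(\alpha,\hat\rho)$ | $(0.5,\ 0.1)$ | $(0.8,\ 0.2)$ |
|---|---|---|
| $\alpha_c$ and $\alpha_Y$ | 0.33 and 0.34 | 0.51 and 0.54 |
| FP at $\lambda_1$ in [5] | 0.24 | 0.37 |
| Limit $2\bar\Phi(\theta_*)$ | 0.25 | 0.39 |
| FP at $\lambda_2$ in [5] | 0.068 | 0.13 |
| FP at $\lambda_{\rm YI}$ in [5] | 0.078 | 0.11 |
| Limit $2\bar\Phi(\theta_+)$ | 0.049 | 0.089 |
| Leading term of $\lambda_2/\lambda_{\rm YI}$ | 1.2 | 0.9 |

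Both examples lie well above $\alpha_Y$. The ratio $\lambda_2/\lambda_{\rm YI}$ tends to zero, but only as $\sigma^{2/15}$, and its leading term is close to one at this noise level. This accounts for the near coincidence. The leading term also reproduces the order of the two points, which is reversed between the examples.

The region of disagreement is narrow for these sparse signals and much wider for denser ones. At $\hat\rho=0.5$ it extends from $\alpha_c\approx0.83$ to $\alpha_Y\approx0.99$.

If Youden's point is itself the goal, it can be found without CV. Since $\rho=\hat\rho\,\mathrm{TP}+(1-\hat\rho)\mathrm{FP}$, the Fact gives
$$\frac{|S|}N-2\bar\Phi\Big(\frac{\lambda\sqrt N}{\|r\|}\Big)\to\rho-\mathrm{FP}=\hat\rho\,J$$
at every noise level. Maximizing the left side over a grid therefore maximizes $J$ over that grid in the limit. Normal tails have been used in a similar way to estimate false discoveries in [17].

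## 6 Conclusion

For weak noise, CV of the refit finds the corner of the ROC curve, whatever the distribution of the signal. For Bernoulli–Gaussian signals this corner is Youden's point exactly when $\alpha\ge\alpha_Y(\hat\rho)$. Between $\alpha_c$ and $\alpha_Y$, Youden's index gains by giving up a positive fraction of the true variables, which the refit will not do.

Our results concern independent Gaussian designs, and the limit $N\to\infty$ is taken on finite grids before $\sigma\to0$. We have not treated $\alpha\le\alpha_c$. The global part of Theorem 5 uses the Gaussian form of the signal, and we do not know which other distributions share the threshold $\alpha_Y$.

## Appendix. Proof of Theorem 1

### A.1 The conditional law of the refit

Condition on $\hat x$. Let $s$ be the sign vector of $x^{(1)}_S$, and put
$$k=|S|,\qquad G=A_S^{\rm T}A_S,\qquad v=\hat x_S-x^{(1)}_S,\qquad \omega^2=\sigma^2+\|\hat x_{S^c}\|^2/N,$$
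$$B=NI_k+vv^{\rm T}/\omega^2,\qquad \beta=s^{\rm T}Bs .$$
The optimality conditions show that $d=x^{(2)}-x^{(1)}$ satisfies $d_S=\lambda G^{-1}s$. As in [18], we use these conditions to obtain a density.

**Lemma 7.** *On $\{2\le k<M\}$, conditionally on $x^{(1)}$ and $\|r\|$,*
$$d_S\overset{d}{=}\lambda\,\frac{Bs+\sqrt{\beta/Q'}\,B^{1/2}\zeta}{Q+\lambda^2\beta/\|r\|^2}. \tag{17}$$
*Here $Q,Q',\zeta$ are independent. The law of $Q$ is a mixture of $\chi^2_{M-k}$ and $\chi^2_{M-k+2}$, $Q'\sim\chi^2_{M-k+3}$, and $\zeta$ is standard normal on the orthogonal complement of $B^{1/2}s$.*

*Proof.* Fix a deterministic pair $(S,s)$. The vector $g=A_{S^c}\hat x_{S^c}+\xi$ is $\mathcal N(0,\omega^2I_M)$ and independent of $A_S$. Define the candidates
$$v=G^{-1}(\lambda s-A_S^{\rm T}g),\qquad r=g+A_Sv,\qquad \varrho=\|r\|^2 .$$
LASSO selects $(S,s)$ if and only if $\operatorname{sgn}(\hat x_S-v)=s$ and $\|A_{S^c}^{\rm T}r\|_\infty\le\lambda$. In that case the candidates are the true $v$ and $r$.

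Given $(A_S,g)$, the vector $A_{S^c}^{\rm T}r$ is Gaussian. Its covariance is $\varrho$ times a fixed matrix. Its mean is a fixed vector times $g^{\rm T}r=\varrho-\lambda s^{\rm T}v$. The conditional probability of selecting $(S,s)$ thus depends only on $(v,\varrho)$. So selection does not alter the law of $G$ given $(v,\varrho)$.

Without selection, $G$ has density proportional to $(\det G)^{(M-k-1)/2}e^{-N\operatorname{tr}G/2}$. Given $G$, the variables
$$v\sim\mathcal N(\lambda G^{-1}s,\ \omega^2G^{-1}),\qquad \varrho\sim\lambda^2s^{\rm T}G^{-1}s+\omega^2\chi^2_{M-k}$$
are independent. When the three densities are multiplied, the terms $s^{\rm T}G^{-1}s$ in the exponent cancel. The density of $G$ given $(v,\varrho)$ is therefore proportional to
$$(\det G)^{(M-k)/2}\big(1-\lambda^2s^{\rm T}G^{-1}s/\varrho\big)^{(M-k-2)/2}e^{-\operatorname{tr}(BG)/2}$$
on the set where $W=G-\lambda^2ss^{\rm T}/\varrho$ is positive definite. By the matrix determinant lemma, the density of $W$ is proportional to
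$$\big(1+\lambda^2s^{\rm T}W^{-1}s/\varrho\big)\,(\det W)^{(M-k)/2}e^{-\operatorname{tr}(BW)/2}.$$
This is a Wishart law with $M+1$ degrees of freedom and scale $B^{-1}$, reweighted by the first factor.

For the unweighted law, the partition theorem for Wishart matrices [19, Theorems 3.2.10 and 3.2.12] gives
$$W^{-1}s\overset d=\big(Bs+\sqrt{\beta/Q'}\,B^{1/2}\zeta\big)/Q,\qquad Q\sim\chi^2_{M-k+2},$$
with $Q'$ and $\zeta$ as stated. Then $s^{\rm T}W^{-1}s=\beta/Q$. The weight thus affects only $Q$, and it turns the law of $Q$ into the stated mixture. Finally, $G^{-1}s=W^{-1}s/(1+\lambda^2s^{\rm T}W^{-1}s/\varrho)$. ∎

### A.2 The risk of the refit

By the Fact and (3), in probability,
$$\frac kN\to\rho,\qquad \omega^2\to w\tau^2,\qquad \frac{\|v\|^2}N\to(\alpha-w)\tau^2,\qquad \frac{s^{\rm T}v}N\to-\kappa\tau,\qquad \frac{\lambda^2N}{\|r\|^2}\to\theta^2 .$$
Hence $\beta/N^2\to T$, while $Q/N$ and $Q'/N$ tend to $b$. The matrix $(B/N)^{1/2}$ differs from the identity by a rank-one matrix of norm $O_P(1)$. So (17) gives, in distribution,
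$$d_S=\gamma\theta\tau\Big(s-\frac{\kappa}{w\tau}v+\sqrt{T/b}\;\zeta_0\Big)+o_P(\sqrt N). \tag{18}$$
Here $\zeta_0$ is conditionally standard normal in $\mathbb R^k$, and the error is in Euclidean norm.

Put $\nu=1+\gamma\theta\kappa/w$. The error of the refit is $d_S-v$ on $S$ and $-\hat x$ elsewhere. Therefore
$$\sigma^2+\frac{\|x^{(2)}-\hat x\|^2}N\to\tau^2\Big[w+\nu^2(\alpha-w)+2\nu\gamma\theta\kappa+\gamma^2\theta^2\rho\Big(1+\frac Tb\Big)\Big].$$
Using $\gamma\theta\kappa=w(\nu-1)$ and $\gamma\theta^2T=b(1-\gamma)$, the bracket reduces to $\alpha[\nu^2+\gamma(1-\gamma)]$. The limit is thus $R_2$. The corresponding limit for $x^{(1)}$ is $R_1$, by the Fact. Both are at least $\lim\omega^2=w\tau^2$.

Wasserstein-2 convergence makes the squared coordinates of $v$ uniformly integrable. Hence (18) also gives
$$\max_{|D|\le\delta_NN}\|d_D\|=o_P(\sqrt N)\qquad\text{whenever }\delta_N\to0 . \tag{19}$$
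All these conclusions remain true after one or two fixed rows are deleted, since $M/N$ has the same limit.

### A.3 From the risk to the leave-one-out error

Put $R_j^{\backslash\mu}=\sigma^2+\|x^{(j)\backslash\mu}-\hat x\|^2/N$. Given $\hat x$ and the other rows, $e^{(j)}_\mu\sim\mathcal N(0,R_j^{\backslash\mu})$. We use $\|y\|^2/N\to\alpha(\sigma^2+\mathbb EX^2)$ and $\|A\|_{\rm op}=O_P(1)$ without further comment.

*Step 1: all the supports are close.* Let $r^\mu$ be the LASSO residual without row $\mu$, with a zero inserted at position $\mu$. It is also the residual of the full problem with $y_\mu$ replaced by $y_\mu-e^{(1)}_\mu$. The residual is the projection of the response onto the convex set $\{r:\|A^{\rm T}r\|_\infty\le\lambda\}$. Hence
$$\|r-r^\mu\|^2\le r_\mu e^{(1)}_\mu .$$

The law of $r$ is rotation invariant and $\|r\|\le\|y\|$, so $\max_\mu|r_\mu|=O_P(\sqrt{\log N})$. The bound $\|x^{(1)\backslash\mu}\|_1\le\|y\|^2/(2\lambda)$ gives $\max_\mu R_1^{\backslash\mu}=O_P(N)$. It follows that $\max_\mu|e^{(1)}_\mu|=O_P(\sqrt{N\log N})$, and so
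$$\max_\mu\|r-r^\mu\|^2=o_P(N). \tag{20}$$

Let $I_\mu$ be the set of variables that are active with the same sign with and without row $\mu$. Fix $0<\delta<\lambda$. A variable $i\in S^{\backslash\mu}\setminus I_\mu$ satisfies one of the following:

- $|A_i^{\rm T}(r-r^\mu)|\ge\delta$;
- $i\notin S$ and $|A_i^{\rm T}r|>\lambda-\delta$.

By (20), the first kind numbers $o_P(N)$, uniformly in $\mu$. By the Fact, the limiting fraction of the second kind is $\mathbb P(\lambda-\delta<b|X+\tau Z|\le\lambda)$, which vanishes as $\delta\to0$. Hence
$$\max_\mu|S^{\backslash\mu}\setminus I_\mu|=o_P(N).$$
In particular, fix $\rho'\in(\rho,\alpha)$. With probability tending to one, $|S\cup S^{\backslash\mu}|\le\rho'N$ for all $\mu$.

*Step 2: all the risks are bounded.* An $n\times k$ matrix with independent $\mathcal N(0,1/N)$ entries and $n\ge k\ge2$ satisfies [20, Proposition A.3]
$$\mathbb P(s_{\min}\le t)\le\Big(\frac{e\sqrt{nN}\,t}{n-k+1}\Big)^{n-k+1}.$$
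Take $n=M-1$ and $k=\lfloor\rho'N\rfloor$, and apply a union bound over at most $M2^N$ submatrices. For a small constant $t_0>0$, with probability tending to one, every submatrix of $A$ with $M-1$ rows and at most $\rho'N$ columns has $s_{\min}\ge t_0$.

The fitted values of either estimator have norm at most $\|y\|$. Hence $\|x^{(j)\backslash\mu}\|\le\|y\|/t_0$. There is thus a constant $C>\max\{R_1,R_2\}$ such that $\max_{j,\mu}R_j^{\backslash\mu}\le C$ with probability tending to one.

*Step 3: one row moves each estimate by $o_P(\sqrt N)$.* Let a prime on $A$, $S$, $x$ or $d$ denote deletion of row 1. Write $a^{\rm T}$ for that row and $I=I_1$. By Step 2 and (20),
$$\|x^{(1)}-x^{(1)\prime}\|\le\|r-r^1\|/t_0=o_P(\sqrt N).$$

Both $|S|/N$ and $|S'|/N$ tend to $\rho$. So Step 1 gives $|S\setminus I|+|S'\setminus I|=o_P(N)$, and (19) gives $\|(d-d')_{I^c}\|=o_P(\sqrt N)$. On $I$ we have $A_I^{\rm T}Ad=\lambda s_I=A_I'^{\rm T}A'd'$. Therefore
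$$A_I'^{\rm T}A'_I\,(d-d')_I=-a_I\,(Ad)_1-A_I'^{\rm T}A'_{I^c}(d-d')_{I^c}.$$
The vector $Ad$ is an orthogonal projection of $r$, and its coordinates are exchangeable. Hence $(Ad)_1=O_P(1)$. Step 2 now yields $\|d-d'\|=o_P(\sqrt N)$, and so $\|x^{(2)}-x^{(2)\prime}\|=o_P(\sqrt N)$.

*Step 4: the law of large numbers.* Replace $x^{(j)\backslash1}$ and $x^{(j)\backslash2}$ by the estimate computed without both rows. Apply Step 3 to the systems with $M-1$ rows. Since each test row is independent of the estimates applied to it, $e^{(j)}_1$ and $e^{(j)}_2$ change by $o_P(1)$.

The modified errors are conditionally independent centred Gaussians. Their common variance tends to $R_j$ by A.2. Thus $(e^{(j)}_1,e^{(j)}_2)$ converges in distribution to two independent $\mathcal N(0,R_j)$ variables.

The variables $Y_\mu=(e^{(j)}_\mu)^2\,\mathbf 1\{R_j^{\backslash\mu}\le C\}$ are exchangeable and have bounded fourth moments. Hence $\mathbb EY_1\to R_j$ and $\mathbb EY_1Y_2\to R_j^2$, so $M^{-1}\sum_\mu Y_\mu\to R_j$ in $L^2$. By Step 2, this average equals $2\epsilon^{(j)}_{\rm LOO}$ with probability tending to one. ∎
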